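# How Many Nodes Must Stay On? Terminating Max-Consensus with Unreliable Feedback Channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study exact max-consensus in synchronous, strongly connected directed networks with independent packet drops. With error-free feedback on every link, all nodes can switch off holding the correct value. If every channel is lossy, a classical argument shows that this cannot be guaranteed. We determine how many nodes may have to stay on forever.

Suppose that every link has a feedback channel, possibly lossy, and let $\mathcal F$ be the set of links that are error-free in at least one direction. The smallest number of non-terminating nodes that can be guaranteed with probability one is the minimum size of a set $S$ such that $\mathcal F$ and the links touching $S$ connect the network, ignoring directions. For $\mathcal F=\emptyset$ this is the weakly connected domination number. The lower bound covers randomized algorithms that choose the remaining nodes during the execution. A deterministic algorithm with one-bit feedback attains it, given $S$ and a bound on the diameter.

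For $n$-node networks with lossy links and no feedback, the optimum lies between $\gamma/(2+2\ln n)$ and $2\gamma-1$, where $\gamma$ is the directed domination number. On some such networks, choosing the remaining nodes during the execution beats every preassigned set by a factor of at least $3/2$.

## I. Introduction

In the max-consensus problem, every node of a network holds a number and must learn the largest one by communicating with its neighbors. Applications include leader election, environmental monitoring, and stopping rules for other distributed algorithms. A battery-powered node also needs to switch off once the computation is over. Over lossy links this is the harder task, because a neighbor may still be waiting for a packet that was dropped.

### A. Related Work

Finite-time max-consensus over reliable digraphs is treated in [2]. Its convergence time under random communication is analyzed in [3], and under random link failures in [4]. Rikos, Hu, Charalambous and Johansson [1] give an algorithm, DMaC, in which all nodes terminate simultaneously despite packet drops. It requires an error-free one-bit feedback channel on every link, and [1] leaves lossy feedback for future work.

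The obstacle to removing this requirement is the two generals problem [5], [6]. Koo and Toueg [7] showed that protocols which guarantee a gain of knowledge cannot be guaranteed to terminate, even when message losses are transient. Aguilera, Chen and Toueg [8] study the weaker goal of quiescence, in which nodes stop sending but keep listening. Other works ask when agreement is possible under restricted loss patterns [9], [10], or how small its error probability can be [11].

Weakly connected domination was studied by Dunbar et al. [12] and has been used for clustering in ad hoc networks [13].

### B. Motivation

The results above describe two extremes. With error-free feedback everywhere, no node needs to stay on. With lossy channels everywhere, at least one node may have to. They do not say whether one node is enough, or whether a fixed fraction of the network is needed.

This number decides how many sensors a designer must be prepared to keep powered. It is also unclear whether those sensors should be selected in advance, since an algorithm could adapt the selection to the packet drops it observes. To our knowledge, neither question has been studied.

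### C. Main Contributions

All results concern synchronous, strongly connected networks in which a dropped packet looks like silence. Guarantees must hold with probability one, and termination need not be simultaneous.

- When every link has a feedback channel, lossy or not, we determine the optimal number of non-terminating nodes on every network (Theorem 1).
- In that setting, we give a deterministic algorithm that attains the optimum with a preassigned set of nodes and one-bit feedback (Theorem 2). We also bound its expected running time (Proposition 1).
- We prove the matching lower bound for all algorithms (Theorem 3). The two generals argument deletes the last packet that crosses a fixed cut. Here each deletion can move the cut and create new traffic, so the main step is to show that the deletions come to an end.
- For lossy links without feedback, we determine the optimum within a logarithmic factor (Theorem 4). We show that preassigning the nodes can then be strictly suboptimal (Theorem 5).

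**Paper Organization.** Section II defines the model. Section III states the main theorem and the algorithm, and Section IV proves the theorem. Section V treats networks without feedback. Section VI draws consequences for sensor networks, and Section VII lists open questions.

## II. Preliminaries

**Communication Network.** The network is a strongly connected digraph $\mathcal G=(\mathcal V,\mathcal E)$ with $n\ge2$ nodes and $m$ links. We write $u\to v$ for a link from $u$ to $v$, and $D'$ for an integer upper bound on the diameter.

**Notation.** For $S\subseteq\mathcal V$, the set $\mathcal N^+[S]$ consists of the nodes of $S$ and their out-neighbors. We say that $S$ dominates the nodes of $\mathcal N^+[S]$, and that $S$ is *dominating* if $\mathcal N^+[S]=\mathcal V$. The smallest size of a dominating set is $\gamma(\mathcal G)$.

### A. Packet Drops and Feedback

Each link $u\to v$ has a *data channel* from $u$ to $v$. Except where stated otherwise, we also assume the following.

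**Assumption 1.** Each link $u\to v$ has a *feedback channel* from $v$ to $u$, which can carry at least one bit per step.

Time proceeds in steps $k=1,2,\dots$. A *slot* is a pair $(e,k)$ of a channel and a step. It is *closed* with probability $q_e\in[0,1)$ and *open* otherwise, independently of all other slots. Channel $e$ is *error-free* if $q_e=0$ and *lossy* otherwise. We write $\mathcal F$ for the set of links that have at least one error-free channel. In [1], $\mathcal F=\mathcal E$.

A *pattern* $\omega$ is the set of open slots, and always contains every slot of every error-free channel. It is *fair* if each channel is open infinitely often. The random pattern is fair with probability one.

### B. Node Operation

Node $v$ has an input $x_v[0]\in\mathbb R$ and keeps an estimate $x_v$. In each step, a running node sends packets, receives packets, updates its state, and may then *terminate*. After terminating it neither sends nor receives, and its estimate is frozen.

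A packet is *delivered*, in the step in which it is sent, if its slot is open and its receiver is running. The receiver knows on which channel it arrived. As in [1], a node cannot tell a dropped packet from the absence of a transmission.

An algorithm may be designed for the given network and drop probabilities. It may use identifiers, the step number, unbounded memory, and random coins independent of the pattern. Inputs, coins and pattern determine a *run*. The *history* of a node through step $k$ records what it has received in each step. Together with its input and coins, this history determines whether it has terminated and what it sends in step $k+1$.

### C. Problem Formulation

Let $x_{\max}=\max_v x_v[0]$. An algorithm is *correct* if, for every input vector, with probability one every estimate equals $x_{\max}$ from some step on. In particular, a node must hold $x_{\max}$ when it terminates.

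The *survivors* of a run are the nodes that never terminate. A node that is silent but keeps listening is a survivor.

We want to find $\kappa$, the least integer such that some correct algorithm has at most $\kappa$ survivors with probability one, for every input vector.

## III. Main Results

For $S\subseteq\mathcal V$, let $H(S)$ be the undirected graph on $\mathcal V$ formed by the links that belong to $\mathcal F$ or have an endpoint in $S$. Call $S$ *connecting* if $H(S)$ is connected, and set

$$\gamma_w(\mathcal G,\mathcal F)=\min\{|S| : S\text{ is connecting}\}.$$

For $\mathcal F=\emptyset$, this is the weakly connected domination number [12] of the undirected graph underlying $\mathcal G$.

**Theorem 1.** Under Assumption 1, $\kappa=\gamma_w(\mathcal G,\mathcal F)$.

Theorem 1 follows from Theorems 2 and 3 below. They show that the value is the same if we require a deterministic algorithm that succeeds on every fair pattern.

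The algorithm uses a connecting set $S$, chosen before deployment. Call a channel *dependable* if it is error-free or its sender is in $S$.

**Assumption 2** (for Algorithm 1). Each node knows $D'$, its own channels, whether it belongs to $S$, and which of its incoming channels are dependable.

In Phase 1, the nodes run max-consensus together with a counter, in the manner of a synchronizer [14]. A counter value of $2D'$ certifies that all nodes hold the maximum. In Phase 2, they spread this fact with a single symbol, STOP. A node outside $S$ waits for STOP only on the channels where it is certain to arrive.

---

**Algorithm 1** (at node $v$)

**Initialization:** Set $x_v=x_v[0]$, $c_v=0$, $\mathrm{flag}_v=0$, and $\hat c_{vu}=-1$ for each in-neighbor $u$. No channel is marked.

**Iteration:** In each step, execute Phase 1 if $\mathrm{flag}_v=0$ at the start of the step, and Phase 2 otherwise.

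*Phase 1:*

- 1a) Send $(x_v,c_v)$ on every outgoing data channel.
- 1b) For each pair $(x,c)$ received from an in-neighbor $u$, set $x_v\leftarrow\max\{x_v,x\}$ and $\hat c_{vu}\leftarrow c$.
- 1c) Set $c_v\leftarrow\min\{2D',\,1+\min_u\hat c_{vu}\}$.
- 1d) Mark each channel on which STOP arrives. If a channel is marked or $c_v=2D'$, set $\mathrm{flag}_v\leftarrow1$.

*Phase 2:*

- 2a) Send STOP on every outgoing data and feedback channel.
- 2b) Mark each channel on which STOP arrives.
- 2c) If $v\notin S$ and all dependable incoming channels are marked, terminate.

---

**Example 1.** Take the directed ring $v_1\to\dots\to v_6\to v_1$ with all data and feedback channels lossy. The set $\{v_1,v_3,v_5\}$ is connecting. Each other node terminates after hearing STOP from both neighbors.

The pair $\{v_1,v_4\}$ can also send to every other node directly, so two survivors might seem enough. However, $H(\{v_1,v_4\})$ has the two components $\{v_6,v_1,v_2\}$ and $\{v_3,v_4,v_5\}$, and these face a two generals problem with each other. No pair is connecting, so $\kappa=3$. If the feedback of $v_2\to v_3$ is made error-free, then $\{v_1,v_4\}$ becomes connecting and $\kappa=2$.

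## IV. Convergence and Optimality Analysis

### A. Convergence of Algorithm 1

Divide time into consecutive *sweeps*. Each sweep is the shortest interval, starting just after the previous sweep, in which every channel is open at least once. In a fair pattern all sweeps are finite.

**Theorem 2.** Let Assumptions 1 and 2 hold, and let $S$ be connecting. Under every pattern, no node of Algorithm 1 terminates before all estimates equal $x_{\max}$. Under every fair pattern, within $2D'+n$ sweeps all estimates equal $x_{\max}$ and all nodes outside $S$ have terminated.

*Proof.* *Part 1: a raised flag certifies the maximum.* Counters and estimates never decrease, and estimates never exceed $x_{\max}$. We claim that if $c_v\ge r$ at some moment, and there is a path of length $d\le r$ from $u$ to $v$, then at that moment

$$c_u\ge r-d\quad\text{and}\quad x_v\ge x_u[0]. \tag{1}$$

This is clear for $d=0$. For $d\ge1$, let $u'$ precede $v$ on the path. Then $\hat c_{vu'}\ge r-1\ge0$, so $v$ has processed a pair $(x,c)$ with $c\ge r-1$ that $u'$ held earlier. Applying the induction hypothesis to $u'$ at that earlier moment gives (1).

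When the first flag is raised, no STOP has been sent, so some counter equals $2D'$. By (1), all counters are then at least $D'$. By (1) again, all estimates equal $x_{\max}$. Only flagged nodes terminate, which proves the first assertion.

*Part 2: all flags are raised.* As long as no flag is raised, all counters are at least $r$ after $r\le2D'$ sweeps, by induction on $r$. So some flag is raised within $2D'$ sweeps.

Let $\{u,v\}$ be an edge of $H(S)$, and suppose that $u$ is flagged at the start of a sweep. We show that $v$ is flagged at its end. A link that defines this edge has two opposite channels, at least one of which is dependable.

If $u$ runs throughout the sweep, its STOP reaches $v$, unless $v$ has terminated and is therefore flagged already. Otherwise $u$ has terminated by the end of the sweep, so $u\notin S$, and there are two cases.

- The channel from $u$ to $v$ is dependable. Then it is error-free, and $u$ sent STOP on it before terminating.
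- The channel from $v$ to $u$ is dependable. Then $u$ received STOP on it before terminating.

In both cases $v$ is flagged. Since $H(S)$ is connected, all nodes are flagged after $2D'+n-1$ sweeps.

*Part 3: termination.* By the end of the next sweep, every node has sent STOP at least once, and the nodes of $S$ have sent it throughout that sweep. The receiver of a dependable channel keeps running until that channel is marked. Hence all dependable channels are marked, and every node outside $S$ has terminated in 2c). ∎

**Proposition 1.** In the setting of Theorem 2, let $q=\max_e q_e>0$. The expected number of steps until all nodes outside $S$ have terminated is at most

$$(2D'+n)\left(1+\frac{1+\ln(2m)}{\ln(1/q)}\right).$$

*Proof.* The length of a sweep is the maximum of $2m$ independent waiting times. Each is stochastically dominated by the ceiling of an exponential variable of rate $\lambda=\ln(1/q)$. The maximum of $2m$ independent exponential variables of this rate has mean $\lambda^{-1}\sum_{i=1}^{2m}1/i\le(1+\ln(2m))/\lambda$. Now apply Theorem 2. ∎

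### B. A Matching Lower Bound

**Theorem 3.** For every correct algorithm and every input vector, the survivors form a connecting set with positive probability. This holds even if feedback packets have unlimited size.

Call a run *sound* if the following holds for every set $X$ with $\emptyset\ne X\subsetneq\mathcal V$ that no error-free channel enters: if a node of $X$ terminates, then some packet is delivered from $\mathcal V\setminus X$ to $X$ during the run.

Fix an algorithm and an input vector. Given the coins, call a pattern $\omega$ *regular* if the run on $\omega\setminus Z$ is sound for every finite set $Z$ of slots of lossy channels. Below, $Z$ always denotes such a finite set.

**Lemma 1.** Let the algorithm be correct, and let $Q$ be a property of runs that holds with probability one. Then there are coins and a regular pattern $\omega$ such that the run on $\omega\setminus Z$ has property $Q$ for every $Z$.

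*Proof.* We first show that the run is sound with probability one. Otherwise there are a set $X$ as above, a node $v\in X$ and a step $k$ such that, with positive probability, no packet enters $X$ and $v$ terminates at step $k$ with estimate $x_{\max}$.

Let $A$ be the event that $v$ terminates in this way when $X$ is run in isolation. Then $A$ has positive probability, and it depends only on the inputs of $X$, the coins, and the slots inside $X$. Let $A'$ be the event that all channels entering $X$ are closed in steps $1,\dots,k$. It has positive probability and is independent of $A$. Raise one input outside $X$ above $x_{\max}$. On $A\cap A'$, node $v$ now terminates with a wrong estimate, contradicting correctness.

For fixed $Z$, the law of $\omega\setminus Z$ is the law of $\omega$ conditioned on all slots of $Z$ being closed. That event has positive probability. So, with probability one, the run on $\omega\setminus Z$ is sound and has property $Q$. There are countably many sets $Z$, so with probability one this holds for all of them at once. ∎

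The next lemma is deterministic and is the core of the lower bound.

**Lemma 2.** Fix the coins and let $\omega$ be regular. There is a finite set $Z$ such that the survivors of the run on $\omega\setminus Z$ form a connecting set.

*Proof.* Suppose there is no such $Z$.

*Part 1: a sequence of deletions.* We construct patterns $\omega=\omega_0\supset\omega_1\supset\cdots$, each obtained from the previous one by closing finitely many slots of lossy channels. Call the run on $\omega_i$ *run $i$*, and let $S_i$ be its set of survivors.

By supposition, $H(S_i)$ is disconnected. Call its components *$i$-blocks*, and call a channel *$i$-crossing* if its endpoints lie in different $i$-blocks. By the definition of $H(S_i)$,

$$\text{an $i$-crossing channel is lossy, and both its endpoints terminate in run $i$.} \tag{2}$$

Let $T_i$ be a step by which all nodes outside $S_i$ have terminated in run $i$. Since $\mathcal G$ is connected, there is an $i$-crossing channel. Its endpoints terminate, so soundness gives at least one delivery on an $i$-crossing channel in run $i$. By (2), no such delivery occurs after step $T_i$.

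Choose a latest such delivery, in slot $(e_i,t_i)$. Let $R_i$ be the $i$-block that contains its receiver. Obtain $\omega_{i+1}$ from $\omega_i$ by closing

- the slot $(e_i,t_i)$, and
- all slots $(e,k)$ with $e$ an $i$-crossing channel and $t_i<k\le T_i$.

Closed slots are never reopened, so the slots $(e_i,t_i)$ are distinct. There are finitely many channels, so $t_i\to\infty$.

Call an index $i$ *final* if $t_j>t_i$ for all $j>i$. There are infinitely many final indices: for any $i_0$, the last index that attains $\min_{j\ge i_0}t_j$ is final.

*Part 2: after a final index $i$, the deleted deliveries stay inside $R_i$.* Fix a final index $i$, and call the $i$-blocks other than $R_i$ *outer blocks*. We prove the following by induction on $j\ge i+1$.

> $(\mathrm I_j)$ The pattern $\omega_j$ agrees with $\omega_{i+1}$ on all slots of steps $1,\dots,t_i$, and on all channels whose two endpoints lie in the same outer block.

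This is trivial for $j=i+1$. Assume $(\mathrm I_j)$, let $B$ be an outer block, and compare runs $i$ and $j$ over three periods.

- *Through step $t_i$.* The patterns differ only in the slot $(e_i,t_i)$, whose receiver is in $R_i$. So the nodes of $B$ have the same histories in both runs.
- *Steps $t_i+1,\dots,T_i$.* No packet enters $B$ in run $i$, by the choice of $t_i$. None enters in run $j$, because $\omega_j\subseteq\omega_{i+1}$. The slots inside $B$ agree, so the histories still agree.
- *After step $T_i$.* By (2), every node of $B$ that is an endpoint of an $i$-crossing channel has terminated, in both runs. So $B$ remains isolated, and the histories agree forever.

This comparison has two consequences.

(a) In run $j$, no packet is delivered on an $i$-crossing channel after step $t_i$. Indeed, such a channel is closed in steps $t_i+1,\dots,T_i$. It also has an endpoint in an outer block, and that endpoint has terminated by step $T_i$.

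(b) No channel inside an outer block $B$ is $j$-crossing. Indeed, $S_j\cap B=S_i\cap B$, so every edge of $H(S_i)$ inside $B$ is an edge of $H(S_j)$. Hence $B$ lies within one $j$-block.

The passage from $\omega_j$ to $\omega_{j+1}$ closes only slots of $j$-crossing channels, at steps $k\ge t_j>t_i$. By (b), it follows that $(\mathrm I_{j+1})$ holds. This completes the induction.

Now let $j>i$. The slot $(e_j,t_j)$ carries a delivery in run $j$ after step $t_i$. By (a), both endpoints of $e_j$ lie in the same $i$-block. Since $e_j$ is $j$-crossing, (b) shows that this block is $R_i$.

*Part 3: contradiction.* The sender of $e_i$ lies outside $R_i$. So if $i$ is final, then $e_j\ne e_i$ for every $j>i$. The infinitely many final indices therefore have pairwise distinct channels, which is impossible. ∎

*Proof of Theorem 3.* If the survivors failed to be connecting with probability one, Lemma 1 applied to this property would contradict Lemma 2. ∎

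*Proof of Theorem 1.* Theorem 2 with a smallest connecting set gives $\kappa\le\gamma_w(\mathcal G,\mathcal F)$. Theorem 3 gives the reverse inequality. ∎

## V. Networks Without Feedback

In this section there are no feedback channels, and every data channel is lossy. Let $\kappa_0$ be the optimum of Section II-C in this model, and write $\gamma=\gamma(\mathcal G)$. Lemma 1 and inequality (1) do not use Assumption 1, so they remain available.

**Theorem 4.** With lossy links and no feedback,

$$\frac{\gamma}{2+2\ln n}\le\kappa_0\le2\gamma-1 .$$

Moreover, if the survivors of a correct algorithm lie in a fixed set $S^*$ with probability one, then $S^*$ is dominating.

*Proof.* *Part 1: a run in which terminations go unobserved.* Fix a correct algorithm and an input vector. Apply Lemma 1 with $Q$ the guarantee on the survivors: that they number at most $\kappa_0$, or that they lie in $S^*$. Fix the resulting coins and regular pattern $\omega$.

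Call $v$ *committed after step $k$* if it has terminated by then, or would terminate if it received nothing after step $k$. No node is committed after step $0$. Otherwise, closing its incoming channels until it terminates would give an unsound run.

Modify $\omega$ in chronological order. When a node $v$ is first committed, say after step $t_v$, close all its incoming and outgoing channels from step $t_v+1$ until it terminates. This closes finitely many slots. Let $S$ be the survivors of the resulting run, let $T$ be a step by which all other nodes have terminated, and let $B=\mathcal V\setminus\mathcal N^+[S]$.

Let $A\subseteq B$ be independent, meaning that no link joins two of its nodes. For each $v\in A$, also close its incoming channels in steps $t_v,\dots,T$ and its outgoing channels in steps $t_v+1,\dots,T$. We claim that all nodes of $A$ survive in the new run.

By induction on the step, each $v\in A$ keeps its history through step $t_v-1$, and each node outside $A$ keeps its history through step $T$. The induction works because $v$ sends the same packets through step $t_v$, and none of its packets is delivered in steps $t_v+1,\dots,T$ in either run.

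Every in-neighbor of $v\in A$ lies outside $A\cup S$, so it has terminated by step $T$. Thus $v$ receives nothing after step $t_v-1$. It was not committed after that step, so it never terminates. This proves the claim.

*Part 2: the lower bounds.* Suppose that the survivors must lie in $S^*$. Taking $A$ to be each single node of $B$ in turn gives $S^*\supseteq S\cup B$. Hence $S^*$ is dominating.

Suppose instead that there must be at most $\kappa_0$ survivors. Then $|S|\le\kappa_0$, and every independent subset of $B$ has at most $\kappa_0$ nodes. Since $S\cup B\neq\emptyset$, this also gives $\kappa_0\ge1$. We dominate $B$ by a standard greedy argument (see [15]).

Let $U\subseteq B$ be nonempty. By Turán's theorem, the undirected graph induced on $U$ has average degree at least $|U|/\kappa_0-1$. So some node of $U$ has at least half that many out-neighbors in $U$. Counting itself, it dominates more than $|U|/(2\kappa_0)$ nodes of $U$.

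After $s\ge1$ greedy choices, fewer than $ne^{-s/(2\kappa_0)}$ nodes of $B$ remain undominated. Therefore

$$\gamma\le\kappa_0+\lceil2\kappa_0\ln n\rceil\le\kappa_0(2+2\ln n).$$

*Part 3: the upper bound.* Let $S_0$ be a smallest dominating set. We build a new set $S$ and a directed walk $W$, keeping the following invariant.

> Every node of $S$ occurs in $W$. Every node $v\notin S$ that occurs in $W$ has an in-neighbor in $S$ that occurs after the last occurrence of $v$.

Start with $S=\{s\}$ and $W=(s)$ for some $s\in S_0$. While $S$ is not dominating, take a shortest path from $\mathcal V\setminus\mathcal N^+[S]$ to the first node of $W$. Its first node $y$ is its only node outside $\mathcal N^+[S]$. Prepend this path to $W$ and add $y$ to $S$. If $y\notin S_0$, also prepend an in-neighbor of $y$ that lies in $S_0$, and add it to $S$.

The invariant is preserved, because every other node of the path is dominated by the old $S$, whose nodes all occur in the old walk. Each iteration adds at most two nodes to $S$. One of them is a node of $S_0$ that was not yet in $S$, since $y$ was undominated. So the process ends with $S$ dominating and $|S|\le2\gamma-1$.

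Write $W=(w_0,\dots,w_N)$. Let $\ell(v)$ be the last index at which $v$ occurs, or $-1$ if it does not occur. Every $v\notin S$ has an in-neighbor $s\in S$ with $\ell(s)>\ell(v)$.

Each running node executes 1a)–1c) of Algorithm 1 in every step. It also broadcasts an integer $a_v$, initially $-1$, and replaces it by any larger value it receives. There are three further rules.

- Node $w_0$ raises its integer from $-1$ to $0$ when its counter reaches $2D'$.
- For $i\ge1$, node $w_i$ raises its integer to $i$ whenever it equals $i-1$.
- A node $v\notin S$ terminates when $a_v>\ell(v)$.

By (1), all estimates are correct before any node terminates. Under a fair pattern the value $0$ is eventually created, because no node terminates before that.

Suppose that the largest value ever created is $i<N$. Then $w_i$ and $w_{i+1}$ never terminate, so $w_{i+1}$ receives $i$ and creates $i+1$, a contradiction. Hence every value $i\le N$ is created by $w_i$. Each $s\in S$ therefore eventually broadcasts a value of at least $\ell(s)$ forever, and every node outside $S$ terminates. ∎

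By Theorems 2 and 3, a preassigned set is optimal whenever all links have feedback. Without feedback this fails, and $\kappa_0$ can even be smaller than $\gamma$.

**Theorem 5.** For every $g\ge1$ there is a strongly connected digraph with $8g$ nodes on which the following holds, with lossy links and no feedback. Some correct deterministic algorithm has at most $2g$ survivors with probability one. However, every fixed set that contains the survivors of a correct algorithm with probability one has at least $3g$ nodes.

*Proof.* *Part 1: the digraph.* A *cell* has core nodes $y_1,\dots,y_4$, relays $r_1,\dots,r_4$, and the following links:

- the path $y_1\to y_2\to y_3\to y_4$, and the two links $y_3\to y_1$ and $y_4\to y_2$;
- $r_i\to y_i$ and $y_i\to r_1$, for $i=1,\dots,4$;
- a link from each of $r_1,r_4$ to each of the other three relays.

Take $g$ cells. If $g\ge2$, arrange them in a cycle, and add links from $r_1$ and $r_4$ of each cell to $r_1$ of the next. The digraph is strongly connected.

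The nodes $r_2,r_3,y_1,\dots,y_4$ have all their in-neighbors in their own cell. No two nodes of the cell dominate all six of them. A pair that avoids $r_1$ and $r_4$ would have to be $\{r_2,r_3\}$, which misses $y_1$. If the pair contains $r_1$, its other node must dominate $y_2,y_3,y_4$. If it contains $r_4$, its other node must dominate $y_1,y_2,y_3$. Only $r_3$, $y_2$ and $y_3$ dominate $y_3$, and none of them dominates either triple.

Hence $\gamma\ge3g$, and Theorem 4 gives the assertion about fixed sets.

*Part 2: the algorithm.* In every step, each running node executes 1a)–1c) and broadcasts its whole state. The first cell starts when the counter of its $r_1$ reaches $2D'$. Each cell eventually appoints a *keeper*, which never terminates. Each later cell starts when its $r_1$ hears the keeper of the preceding cell.

Within a cell, $r_1$ issues orders and the other relays forward them to their core nodes. A core node can be ordered to become *armed* or *alert*. Both attributes are permanent. Node $r_1$ goes through three stages.

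1. For $i=3,2,1$ in this order, it orders $y_i$ to become armed, and waits until it hears from $y_i$ that it is.
2. It orders all core nodes to become alert, and waits until it hears from one that is. Ties are broken by index.
3. If that node has an odd index, it appoints $r_4$ as keeper. Otherwise it appoints itself.

Nodes terminate only by the following rules, each applied within a cell.

- (R1) For $j=2,3,4$, node $y_j$ terminates if it hears an armed $y_{j-1}$ in a step $k\equiv j\pmod 4$.
- (R2) For $j=1,2$, node $y_j$ terminates if it hears $y_{j+2}$ in a step $k\equiv j\pmod4$, and at least one of the two was alert at the start of the step.
- (R3) A node terminates if it hears the keeper.

*Part 3: analysis.* No node terminates before the first cell starts, so (1) shows that terminating nodes hold $x_{\max}$. With probability one, every channel is open infinitely often in each residue class modulo $4$. Assume this from now on. Then the first cell starts, and by that time all estimates are correct.

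Consider a cell that has started. All its relays run until it has a keeper. While $r_1$ waits for $y_i$ in stage 1, no rule can apply to $y_i$. So stage 1 ends.

Suppose that stage 2 never ends. Then only (R1) and (R2) apply. Under these rules at most one core node terminates in each step, and only while another core node is running. So some core node survives. It becomes alert and is heard by $r_1$, a contradiction.

Thus a keeper is appointed. If it is $r_4$, then $r_1$ repeats the appointment until $r_4$ receives it. The keeper then starts the next cell, if there is one.

If the keeper is $r_4$, rule (R3) stops the other relays and $y_4$. In the triangle $y_1\to y_2\to y_3\to y_1$, nodes $y_1$ and $y_2$ were armed, and one of $y_1,y_3$ became alert. If any two of these three nodes survived, (R1) or (R2) would eventually stop one of them. So at most one survives.

If the keeper is $r_1$, rule (R3) stops the other relays and $y_1$. The same argument applies to the triangle $y_2\to y_3\to y_4\to y_2$. In both cases the cell has at most two survivors. ∎

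## VI. Application: Powering a Sensor Network

Theorem 1 gives explicit design rules. Let $\bar{\mathcal G}$ be the simple undirected graph underlying $\mathcal G$, let $\Delta$ be its maximum degree, and let $\bar{\mathcal F}$ be the set of its edges that come from $\mathcal F$. Write $\nu$ for the size of a maximum matching.

**Corollary 1.** Under Assumption 1,

$$\kappa=\min_{\mathcal T}\ \nu(\mathcal T-\bar{\mathcal F}),$$

where $\mathcal T$ ranges over the spanning trees of $\bar{\mathcal G}$. In particular,

$$\frac{n-1-|\mathcal F|}{\Delta}\le\kappa\le\Big\lfloor\frac n2\Big\rfloor ,$$

and $\kappa=0$ if and only if $\bar{\mathcal F}$ contains a spanning tree.

*Proof.* A set is connecting exactly when it is a vertex cover of $\mathcal T-\bar{\mathcal F}$ for some $\mathcal T$. By König's theorem, a minimum vertex cover of a forest has the size of a maximum matching. This forest has at least $n-1-|\mathcal F|$ edges, and each node covers at most $\Delta$ of them. ∎

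For example, a ring with only lossy channels has $\kappa=\lfloor n/2\rfloor$. In any bounded-degree network with only lossy channels, $\kappa$ is a constant fraction of $n$. Computing $\kappa$ is NP-hard already for $\mathcal F=\emptyset$, since this is so for weakly connected domination [12].

**Remark 1.** Suppose that each node has a nonnegative cost for staying on. By Theorems 2 and 3, the least total cost that can be guaranteed under Assumption 1 is the minimum cost of a connecting set.

**Remark 2.** Even lossy feedback can help a great deal. Take a directed ring, add a link from every other node to one fixed node, and let all channels be lossy. With feedback, $\kappa=1$. Without it, $\gamma\ge(n-1)/2$, so Theorem 4 gives $\kappa_0\ge(n-1)/(4+4\ln n)$.

### Comparison with Existing Literature

DMaC [1] uses error-free feedback on all $m$ links and terminates simultaneously. If simultaneity is not required, Corollary 1 shows that under Assumption 1, $n-1$ suitably placed error-free channels are necessary and sufficient for all nodes to terminate.

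When all channels are lossy, the impossibility results [5]–[7] correspond to the bound $\kappa\ge1$. Theorem 1 replaces this bound with the exact value on every network, which can be as large as $\lfloor n/2\rfloor$.

## VII. Conclusions

When every link has a feedback channel, the optimal guarantee on the number of nodes that never terminate is $\gamma_w(\mathcal G,\mathcal F)$. Randomization, long feedback packets and an adaptive choice of survivors do not improve it. Without feedback, the optimum is within a logarithmic factor of the domination number, and an adaptive choice can help.

Two questions about networks without feedback remain open. We do not know whether $\gamma/\kappa_0$ is bounded by a constant. Also, the algorithm of Theorem 5 needs each channel to open in every residue class modulo $4$, which holds with probability one but not in every fair pattern. We do not know whether fewer than $\gamma$ survivors can ever be guaranteed on all fair patterns.
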